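\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\Card}{\mathop{\mathbf{Card}}}
\newcommand{\spark}{\mathop{\mathbf{Spark}}}
\newcommand{\Tr}{\mathop{\mathbf{Tr}}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Testing the Nullspace Property\\ on Partial Fourier Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing whether a matrix allows sparse recovery is NP-hard in general. Many sensing matrices used in practice consist of rows of a Fourier matrix, and the known reductions do not produce such matrices. We show that this structure does not make testing tractable in the worst case. Given any rational matrix with a nontrivial nullspace, we construct in polynomial time a partial Walsh--Hadamard matrix with the same nullspace constants, up to a rescaling of the order and an inverse polynomial additive error. For partial discrete Fourier or Walsh--Hadamard matrices with $m$ rows, we deduce that the largest cardinality recovered by $\ell_1$ minimization is NP-hard to approximate within a factor $m^c$, for a small absolute constant $c>0$. This holds even when the length is a power of two and about half of the frequencies are sampled. A second construction, which uses special composite lengths, shows that computing the spark of a complex partial Fourier matrix is NP-hard, and that the minimum distance of a binary cyclic code is NP-hard to approximate within any constant factor.
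\end{abstract}

\section{Introduction}
\label{s:intro}
Compressed sensing recovers a sparse signal $x_0$ of length $n$ from $m<n$ measurements $v=Ax_0$ by solving
\begin{equation}\label{eq:l1}
\begin{array}{ll}
\mbox{minimize} & \|x\|_1\\
\mbox{subject to} & Ax=v.
\end{array}
\end{equation}
Its success is governed by the nullspace constants
\begin{equation}\label{e:alpha}
\alpha_k(A)=\max_{\{Ax=0,~\|x\|_1\leq 1\}}\|x\|_{k,1},
\end{equation}
where $\|x\|_{k,1}$ is the sum of the $k$ largest magnitudes in $x$. Every signal with at most $k$ nonzero coefficients is the unique solution of (\ref{eq:l1}) exactly when $\alpha_k(A)<1/2$ \citep{Dono01,Cohe09}. In applications such as magnetic resonance imaging, $A$ is made of the rows of a Fourier matrix indexed by a set $\Omega$ of frequencies, called the {\em mask}. Random masks are known to work well \citep{Cand06,Rude08}, but this does not tell us whether a given mask does.

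Tractable upper bounds on $\alpha_k$ were derived by \citet{dAsp11} using semidefinite programming, and by \citet{Judi11} using linear programming. The first of these papers asks for tests that certify larger cardinalities. Fourier matrices stand out in its experiments: they are the only family for which the reported values of the two bounds always agree. There are reasons to hope that Fourier matrices are easier to test. Their nullspaces are translation invariant and are described by only $n$ bits. Their spark, which is the smallest cardinality of a nonzero null vector, equals $m+1$ when $n$ is prime \citep{Tao05}. When $n$ is a prime power, a simple rule decides whether it equals $m+1$ \citep{Alex12}.

For unstructured matrices, many hardness results are known. Computing the spark, the nullspace constants or the restricted isometry constants is NP-hard \citep{Till14,Band13}. Hardness of approximation was shown by \citet{Weed18} for restricted isometry, by \citet{Bhat25} for the spark, and by \citet{Bhat26} for the largest ratio $\|x\|_2/\|x\|_1$ on a subspace. \citet{Wang16} and \citet{Ding21} give evidence of hardness for matrices with independent random entries. None of these results applies to Fourier matrices. The situation over finite fields is similar. The minimum distance of a linear code is NP-hard to compute \citep{Vard97} and to approximate \citep{Dume03,Chen12}, but we know of no such result for cyclic codes, which are the finite field analogue of Fourier nullspaces.

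In this paper, we show that Fourier masks can simulate arbitrary matrices. Theorem~\ref{th:sim} turns any rational matrix $B$ with $N$ columns and a nontrivial nullspace into a partial Walsh--Hadamard matrix $F_\Omega$ and an integer $q$ such that
\[
|\alpha_{kq}(F_\Omega)-\alpha_k(B)|\leq\epsilon,\qquad k=1,\ldots,N,
\]
in time polynomial in the size of $B$ and $1/\epsilon$. We then transfer this construction, with a constant factor loss, to the ordinary discrete Fourier transform. Theorem~\ref{th:hard} states that for both transforms, and any fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish masks with $\alpha_k\geq1-\epsilon$ from masks with $\alpha_{\lceil km^c\rceil}\leq\epsilon$. Here $c>0$ is an absolute constant, and the number of samples can be taken close to $n/2$ or to $n^\gamma$ for a fixed $\gamma\in(0,1)$. Finally, Theorem~\ref{th:spark} gives a simulation that preserves the spark over any field with enough roots of unity, for suitably chosen composite lengths. It implies that the spark of a complex partial Fourier matrix is NP-hard to compute, and that the minimum distance of a binary cyclic code is NP-hard to approximate within any constant factor. All reductions are deterministic. They concern worst-case masks and say nothing about random ones.

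The main idea is to attach a pseudorandom set of frequencies to each variable of a linear system, and to sample a frequency when the variables whose sets contain it form an equation. A related device, with random functions read along nearly independent projections, appears in the work of \citet{Hira22} on learning problems. The difficulty here is that the nullspace of the resulting mask is far larger than the system it encodes. We show that, apart from translates of encoded solutions, it contains only very diffuse vectors.

Section~\ref{s:recov} sets up the problem and recalls a simple source of hardness. We construct and analyze the mask in Section~\ref{s:sim}. In Section~\ref{s:limits}, we pass to cyclic groups and derive the limits of testing. Section~\ref{s:spark} treats the spark and cyclic codes.

\paragraph{Notation}
We write $\Z_n$ for the integers modulo $n$, $\F_M$ for the field with $M$ elements, and $e(t)=\exp(2\pi i t)$. The restriction of $x$ to a set $S$ is $x_S$, and $\Card(x)$ is the size of the support of $x$. Norms use counting measure and $\E$ is a uniform average. Error terms in identities between functions are uniform bounds.

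\section{Sparse recovery \& Fourier masks}
\label{s:recov}
Let $G$ be an abelian group of order $n$, with character group $\hat G$. For a complex signal $x$ on $G$ we set
\[
\hat x(\xi)=\sum_{u\in G}x(u)\overline{\xi(u)},\qquad\mbox{so that}\qquad x(u)=\E_{\xi}\hat x(\xi)\xi(u),\qquad \|x\|_2^2=\E_\xi|\hat x(\xi)|^2.
\]
A mask is a set $\Omega\subset\hat G$, given as a list of $n$ bits, and $F_\Omega$ is the matrix of $x\mapsto\hat x_\Omega$. The group $\Z_n$ gives the discrete Fourier transform, and $\Z_2^\ell$ gives the Walsh--Hadamard transform. We identify the characters of these groups, and of $\Z_p^D$, with group elements in the usual way. Besides $\alpha_k$, we will follow the radius
\[
\rho(A)=\max_{\{Ax=0,~\|x\|_1\leq 1\}}\|x\|_2 .
\]
Both depend only on the nullspace $V$ of $A$, and we also write $\alpha_k(V)$ and $\rho(V)$.

Signals are complex unless stated otherwise. This makes no difference when the nullspace is closed under conjugation \citep{Fouc10}. Indeed $|x|=\frac{\pi}{2}\E_\theta|\mathrm{Re}(e(\theta)x)|$ componentwise, so by convexity any bound on $\|x\|_{k,1}/\|x\|_1$ or $\|x\|_2/\|x\|_1$ extends from real to complex null vectors. This applies to real matrices and to {\em symmetric} masks, meaning those with $\Omega=-\Omega$.

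We need one hardness result for unstructured matrices. It is a simple variant of the reduction from maximum cut to sparsest cut \citep{Matu90,Gupt13}.

\begin{lemma}\label{lem:cut}
Fix $\epsilon\in(0,1/2)$. Given an integer $s$ and a rational subspace $V\subset\R^N$ with $s^3\leq N\leq2s^4$, it is NP-hard to distinguish $\alpha_s(V)\geq1-\epsilon$ from $\alpha_{s^2}(V)\leq\epsilon$.
\end{lemma}
\begin{proof}
There is a $\delta>0$ such that, given a graph with $E$ edges and no isolated vertex, and a number $a\in[E/2,E]$, it is NP-hard to distinguish graphs whose maximum cut is at least $a$ from those where it is at most $(1-\delta)a$ \citep{Hast01}. Let $d_i$ be the vertex degrees. Define matrices $C$ and $D$, with one row for each term below, by
\[
\|C(z,t)\|_1=2E|t|+\sum_{\mathrm{edges}~ij}|z_i-z_j|,\qquad \|D(z,t)\|_1=\sum_i d_i\big(|z_i|+|z_i-t|\big).
\]
View $(z,t)$ as a function on the vertices and on two extra terminals, where it equals $0$ and $t$. Both expressions are integrals of their values on the level sets of this function. On a set separating the terminals, their ratio is $1+\mathrm{cut}/(2E)$. On any other set, the first is at most half of the second. So the best constant in $\|Cw\|_1\leq\kappa\|Dw\|_1$ is $\kappa=1+\mathrm{maxcut}/(2E)$.

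Applying this inequality to one tensor factor at a time shows that the best constant for $C^{\otimes j}$ and $D^{\otimes j}$ is $\kappa^j$. For a large constant $j$ we can thus choose a rational $\lambda$ such that $\lambda\kappa^j\geq1/\epsilon$ in the first case and $\lambda\kappa^j\leq\epsilon/2$ in the second. Both tensor powers have at most $s=(4E)^j$ rows. Let $V$ consist of the vectors formed by $\lambda C^{\otimes j}w$ followed by $s^3$ copies of $s^{-3}D^{\otimes j}w$. Then
\[
\alpha_s(V)\geq\frac{\lambda\kappa^j}{1+\lambda\kappa^j}\qquad\mbox{and}\qquad\alpha_{s^2}(V)\leq\lambda\kappa^j+\frac1s,
\]
which proves the claim for large graphs.
\end{proof}

\section{Simulation by Fourier Masks}
\label{s:sim}
Let $B$ be a rational matrix with $N$ columns and a nontrivial nullspace, and let $\epsilon\in(0,1/2)$. We first rewrite the nullspace using very short equations, then encode these equations in a mask.

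\subsection{Addition circuits}
An {\em addition circuit} is an ordered list of nodes, each carrying a variable. A node $c$ is either an input, or is defined by an equation
\[
y_c+y_a=0\qquad\mbox{or}\qquad y_c+y_a+y_b=0,
\]
where $a,b$ are distinct earlier nodes. We identify an equation with its set of two or three nodes.

\begin{lemma}\label{lem:circuit}
In time polynomial in the size of $B$ and $1/\epsilon$, we can construct an addition circuit with $P=(N/\epsilon)^{O(1)}$ nodes, $N$ of which are outputs, with the following properties.
\begin{enumerate}\itemsep0pt
\item The space $V\subset\R^N$ of possible outputs has $|\rho(V)-\rho(B)|\leq\epsilon$ and $|\alpha_k(V)-\alpha_k(B)|\leq\epsilon$ for all $k$.
\item Each $z\in V+iV$ is the output of a unique solution $y(z)$, and $\|y(z)\|_\infty\leq2\|z\|_1$.
\item Every node belongs to an equation. A vector satisfying each equation within $\delta$ is at $\ell_\infty$ distance $O(P\delta)$ from a solution.
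\end{enumerate}
\end{lemma}
\begin{proof}
After permuting coordinates, the nullspace of $B$ can be written $\{(w,Yw)\}$ with $|Y_{ij}|\leq2$ \citep{Knut85}. Indeed, pivoting on a larger entry at least doubles a minor of a fixed basis matrix, which can happen only polynomially many times. Let $J=\lceil2N/\epsilon\rceil$, round $JY$ to an integer matrix $Y'$, and set $V=\{(Jw,Y'w)\}$. Corresponding vectors of the two spaces, normalized in $\ell_1$, are at $\ell_1$ distance at most $2N/J$. This gives the first claim.

Take the $w_j$ as inputs and add one node for each $-w_j$. Every output is a sum of terms $\pm w_j$ in which each $j$ occurs at most $2J$ times, where a zero output is written $w_1-w_1$. Compute each sum separately, one term at a time, using two new nodes per term. All values are at most $2J\|w\|_1\leq2\|z\|_1$, and errors accumulate linearly along each sum.
\end{proof}

\subsection{The mask}
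Set
\[
\tau=c_0\,\epsilon^4/N^2\qquad\mbox{and}\qquad R=\lceil100P/(\tau\epsilon^2)\rceil,
\]
where $c_0>0$ is a small absolute constant. For each output, we add to the circuit $R$ new nodes equal to its opposite, which we call its {\em copies}. Claims 2 and 3 of Lemma~\ref{lem:circuit} remain true.

Let $C_0$ be a large absolute constant, and let $M$ be either the first prime or the first odd power of two above $R^{C_0}$. In this section, $\tO(\cdot)$ hides a factor $R^{O(1)}$ that does not depend on $C_0$. A term $\tO(M^{-1/8})$ is therefore smaller than any fixed negative power of $R$ that we need.

Let $\chi$ be a nontrivial additive character of $\F_M$. For $a\in\F_M$, define a character of $\F_M^2$ by $\chi_a(t)=\chi(t_1a+t_2a^2)$ if $M$ is prime, and by $\chi_a(t)=\chi(t_1a+t_2a^3)$ if $M$ is even. Let $\phi=\E_a\chi_a$. The classical evaluation of quadratic Gauss sums, and that of \citet{Gold68} in the even case, give
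\begin{equation}\label{eq:flat}
\phi(0)=1,\qquad|\phi(t)|\in\{0,\beta\}\quad\mbox{for }t\neq0,
\end{equation}
with $\beta^2=1/M$ and $\beta^2=2/M$ respectively. Since $\|\phi\|_2^2=M$, the magnitude $\beta$ occurs $h=(M-1)/\beta^2$ times. Moreover, $\chi_a\chi_b=\chi_c\chi_d$ forces $a,b,c,d$ to coincide in pairs. Expanding the fourth power then gives
\begin{equation}\label{eq:lambda4}
\|g\|_4^4\leq3M^{-2}\|g\|_2^4
\end{equation}
for every linear combination $g$ of the $\chi_a$.

Our group is $G=(\F_{M^2})^5$, which is isomorphic to $\Z_M^{10}$ when $M$ is prime and to a power of $\Z_2$ otherwise. Assign distinct elements $\gamma_v\in\F_{M^2}$ to the nodes, and let $K_v$ be the set of multiples of $(1,\gamma_v,\ldots,\gamma_v^4)$. Any five of these subgroups form a direct sum. A {\em line} of direction $v$ is a coset of $K_v$. Two distinct lines share at most one point.

Identify each $K_v$ with $\F_M^2$, and let $\phi_v$ equal $\phi$ on $K_v$ and zero elsewhere. Then $\hat\phi_v=M\mathbf{1}_{E_v}$, where $E_v$ is the set of characters whose restriction to $K_v$ is one of the $\chi_a$. For a uniform $\xi\in\hat G$, the events $\xi\in E_v$ have probability $1/M$, and any five of them are independent. Writing $Z(\xi)=\{v:\xi\in E_v\}$, we define
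\begin{equation}\label{eq:mask}
\Omega=\{\xi\in\hat G:~Z(\xi)\mbox{ is empty or is an equation of the circuit}\}.
\end{equation}
Set $q=Rh$. We encode $z\in V+iV$ as the signal
\[
\Enc(z)=\frac{1}{\beta h}\sum_v y_v(z)\,\phi_v .
\]

\begin{lemma}\label{lem:enc}
We have $F_\Omega\Enc(z)=0$. For $k\leq N$, each of the three numbers
\[
\|\Enc(z)\|_1-R\|z\|_1,\qquad\|\Enc(z)\|_{kq,1}-R\|z\|_{k,1},\qquad\sqrt q\,\|\Enc(z)\|_2-R\|z\|_2
\]
has magnitude at most $\epsilon R\|z\|_1$. For every node $v$,
\begin{equation}\label{eq:encdec}
\beta^{-1}\Enc(z)*\phi_v=y_v(z)\,\delta_0+\tO(M^{-1/2})\|z\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
The Fourier transform of $\Enc(z)$ at $\xi$ is proportional to $\sum_{v\in Z(\xi)}y_v(z)$, which vanishes on $\Omega$.

Away from the origin, the $\phi_v$ have disjoint supports, and node $v$ contributes $h$ entries of magnitude $|y_v(z)|/h$. The copies thus contribute each magnitude $|z_i|/h$ exactly $q$ times. The entry at the origin is $\tO(M^{-3/2})\|z\|_1$. Together with the $P$ original nodes, it contributes at most $3P\|z\|_1$ in $\ell_1$ norm and $3\sqrt{P/h}\,\|z\|_1$ in $\ell_2$ norm. The three estimates follow because $R\geq9P/\epsilon^2$.

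Finally, (\ref{eq:encdec}) follows from (\ref{eq:flat}), using $\beta^2h=M-1$, $\phi_v*\phi_v=M\phi_v$, and $|\phi_w*\phi_v|\leq1$ for $w\neq v$.
\end{proof}

\subsection{Structure of the nullspace}
We now consider an arbitrary $x$ with $F_\Omega x=0$ and $\|x\|_1\leq1$. Its Fourier transform is bounded by one and is supported on $\bigcup_vE_v$, a set of density $\tO(1/M)$. Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sup}
\|x\|_\infty=\tO(1/M)\qquad\mbox{and}\qquad\|x\|_\infty^2=\tO(1/M)\|x\|_2^2 .
\end{equation}
Since two lines share at most one point, any family of $\tO(M^{1/4})$ distinct lines satisfies
\begin{equation}\label{eq:disjoint}
\sum_L\|x_L\|_1\leq1+\tO(M^{-1/2})\qquad\mbox{and}\qquad\sum_L\|x_L\|_2^2\leq2\|x\|_2^2 .
\end{equation}
The next lemma reads a solution of the circuit off $x$ at every point of $G$. It also shows that, on each line, $x*\phi_v$ is close to a superposition of translates of $\phi_v$ with small total weight.

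\begin{lemma}\label{lem:dec}
There are vectors $z(u)\in V+iV$, for $u\in G$, such that for every node $v$,
\begin{align}
\beta^{-1}(x*\phi_v)(u)&=y_v(z(u))+\tO(M^{-1/2}),\label{eq:dec}\\
|y_v(z(u))|&\leq\|x_{u+K_v}\|_1+\tO(M^{-1/2}).\label{eq:mass}
\end{align}
Furthermore, for every node $v$ there is a function $\nu$ on $G$ with $\|\nu_L\|_1\leq\beta$ on all lines $L$ of direction $v$, such that
\begin{equation}\label{eq:nu}
x*\phi_v=\nu*\phi_v+\tO(M^{-3/2})\qquad\mbox{and}\qquad x*\phi_v=\nu+\tO(1/M).
\end{equation}
\end{lemma}
\begin{proof}
For a set $T$ of at most five nodes, let $\phi_T$ be the convolution of the $\phi_v$ for $v\in T$. It is their tensor product on $\bigoplus_{v\in T}K_v$, so $\phi_T(0)=1$ and $|\phi_T|\leq\beta$ elsewhere. By (\ref{eq:sup}), $x*\phi_T=\tO(M^{-1/2})$. We also have
\[
(x*\phi_T)(u)=M^{|T|}\E_\xi\big[\hat x(\xi)\xi(u)\mathbf{1}_{Z(\xi)\supset T}\big].
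\]
Now let $T$ be an equation, so that $\hat x\,\mathbf{1}_{Z=T}=0$. The Bonferroni inequalities give
\[
\Big|\mathbf{1}_{Z=T}-\mathbf{1}_{Z\supset T}\big(1-|Z\setminus T|\big)\Big|\leq\mathbf{1}_{Z\supset T}\binom{|Z\setminus T|}{2},
\]
and the right-hand side has mean $\tO(M^{-|T|-2})$ by five-wise independence. Hence
\begin{equation}\label{eq:key}
x*\phi_T=\frac1M\sum_{w\notin T}x*\phi_{T\cup\{w\}}+\tO(M^{-2})=\tO(M^{-3/2}).
\end{equation}
The tensor structure also gives $\phi_T=\sum_{v\in T}\phi_v-(|T|-1)\delta_0+O(\beta^2)$. With (\ref{eq:sup}) and (\ref{eq:key}), we get $\sum_{v\in T}x*\phi_v=\tO(1/M)$. So for each $u$, the numbers $\beta^{-1}(x*\phi_v)(u)$ satisfy every equation within $\tO(M^{-1/2})$, and Lemma~\ref{lem:circuit} gives (\ref{eq:dec}). Inequality (\ref{eq:mass}) follows since $|(x*\phi_v)(u)|\leq|x(u)|+\beta\|x_{u+K_v}\|_1$.

Given $v$, pick an equation $T$ containing it and set $\nu=x*(\delta_0-\phi_{T\setminus\{v\}})$. The kernel in this convolution is bounded by $\beta$, and is supported on a subgroup meeting $K_v$ only at zero. Thus $\|\nu_L\|_1\leq\beta$ on lines of direction $v$. The first part of (\ref{eq:nu}) is (\ref{eq:key}). The second follows because $|\nu*\phi_v-\nu|\leq\beta^2$.
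\end{proof}

We can now show that $x$ is diffuse unless one of the vectors $z(u)$ is large.

\begin{lemma}\label{lem:diffuse}
If $R\|z(u)\|_1\leq\tau$ for all $u\in G$, then $M^2\|x\|_2^2=O(\sqrt\tau/R)$.
\end{lemma}
\begin{proof}
For a line $L$ of direction $v$, let $g=(x*\phi_v)_L$ and $\sigma_L=\|g\|_2$. Convolution with $\phi_v/M$ is the orthogonal projection on the frequencies in $E_v$, and it acts on each line of direction $v$ separately. Since the $E_v$ cover the support of $\hat x$, the number $X=M\|x\|_2$ satisfies
\begin{equation}\label{eq:energy}
X^2\leq\sum_L\sigma_L^2,
\end{equation}
where the sum runs over lines of all directions. We bound $\sigma_L$ in two ways.

First, $\sigma_L^2=M\langle x_L,g\rangle\leq M\|x_L\|_{4/3}\|g\|_4$. Using (\ref{eq:lambda4}) and $\|x_L\|_{4/3}^2\leq\|x_L\|_1\|x_L\|_2$, we get
\begin{equation}\label{eq:sigma1}
\sigma_L^2\leq\sqrt3\,M\|x_L\|_1\|x_L\|_2 .
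\end{equation}

Second, a line has $M^2$ points, so (\ref{eq:nu}) gives $\sigma_L\leq\|\nu_L*\phi_v\|_2+\tO(M^{-1/2})$, where
\[
\|\nu_L*\phi_v\|_2^2=M\langle\nu_L,\nu_L*\phi_v\rangle\leq M\big(\|\nu_L\|_2^2+\beta^3\big).
\]
Let $W$ be the set of points of $L$ where $|\nu|>\beta M^{-1/4}$. It has at most $M^{1/4}$ elements, and the other points contribute at most $\beta^2M^{-1/4}$ to $\|\nu_L\|_2^2$. By (\ref{eq:dec}) and (\ref{eq:nu}), $|\nu(u)|/\beta\leq2\|z(u)\|_1+\tO(M^{-1/2})$. Therefore
\[
\sigma_L^2\leq O(1)\sum_{u\in W}\|z(u)\|_1^2+\tO(M^{-1/4}).
\]
The lines $u+K_w$, where $u\in W$ and $w\neq v$ is a copy, are all distinct. Summing (\ref{eq:mass}) over them and using (\ref{eq:disjoint}) yields $(R-1)\sum_{u\in W}\|z(u)\|_1\leq2$. With the assumption of the lemma, we obtain
\begin{equation}\label{eq:sigma2}
\sigma_*=\max_L\sigma_L=O(\sqrt\tau/R).
\end{equation}

Call a line heavy if $\|x_L\|_1>M^{-1/4}$. By (\ref{eq:sigma1}) and the Cauchy--Schwarz inequality, the other lines of any one direction contribute at most $\sqrt3M^{-1/8}X$ to (\ref{eq:energy}). There are $\tO(M^{1/4})$ heavy lines. For these, (\ref{eq:sigma1}), H\"older's inequality and (\ref{eq:disjoint}) give
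\[
\sum_L\sigma_L^2\leq\sigma_*^{2/3}\sum_L\sigma_L^{4/3}\leq3^{1/3}\sigma_*^{2/3}\Big(\sum_L\|x_L\|_1\Big)^{2/3}\Big(M^2\sum_L\|x_L\|_2^2\Big)^{1/3}=O\big((\sigma_*X)^{2/3}\big).
\]
So $X^2\leq O((\sigma_*X)^{2/3})+\tO(M^{-1/8})X$. This implies $X^2=O(\sigma_*)+\tO(M^{-1/4})$, and we conclude using (\ref{eq:sigma2}).
\end{proof}

Subtracting encoded solutions at the few points where $z(u)$ is large now gives the simulation theorem.

\begin{theorem}\label{th:sim}
Let $B$ be a rational matrix with $N$ columns and a nontrivial nullspace, and let $\epsilon\in(0,1/2)$. In time polynomial in the size of $B$ and $1/\epsilon$, we can construct a group $G$ of order $(N/\epsilon)^{O(1)}$, a mask $\Omega\subset\hat G$ and an integer $q$ such that
\[
|\alpha_{kq}(F_\Omega)-\alpha_k(B)|\leq\epsilon\quad\mbox{for }k=1,\ldots,N,\qquad\mbox{and}\qquad|\sqrt q\,\rho(F_\Omega)-\rho(B)|\leq\epsilon .
\]
We can choose either $G=\Z_2^\ell$, or $G=\Z_p^{10}$ with $p$ an odd prime.
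\end{theorem}
\begin{proof}
Use the mask (\ref{eq:mask}). By Lemma~\ref{lem:circuit}, and after rescaling $\epsilon$, it suffices to prove the bounds with $V$ in place of $B$ and with error $O(\epsilon)$. The lower bounds on $\alpha_{kq}(F_\Omega)$ and $\rho(F_\Omega)$ follow from Lemma~\ref{lem:enc}.

For the upper bounds, let $F_\Omega x=0$ and $\|x\|_1\leq1$, and set $U=\{u:R\|z(u)\|_1>\tau\}$. Take $U'\subset U$ with $|U'|\leq R/2$. For each $u\in U'$ and each output, at least $R-|U'|$ of its copies $w$ give a line $u+K_w$ containing no other point of $U'$. All these lines are distinct, so (\ref{eq:mass}) and (\ref{eq:disjoint}) give
\[
(R-|U'|)\sum_{u\in U'}\|z(u)\|_1\leq1+\tO(M^{-1/2}).
\]
This is impossible when $|U'|=\lceil3/\tau\rceil$. Hence $|U|\leq3/\tau$, and taking $U'=U$ we get
\begin{equation}\label{eq:total}
R\sum_{u\in U}\|z(u)\|_1\leq1+\epsilon .
\end{equation}
The nullspace is translation invariant, so it contains
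\[
x'=x-\sum_{u\in U}\Enc(z(u))(\cdot-u).
\]
By Lemma~\ref{lem:enc} and (\ref{eq:total}), $\|x'\|_1\leq4$. By (\ref{eq:encdec}) and (\ref{eq:dec}), the number $\beta^{-1}(x'*\phi_v)(u)$ is within $\tO(M^{-1/2})$ of zero if $u\in U$, and of $y_v(z(u))$ otherwise. Thus $x'/4$ satisfies the assumption of Lemma~\ref{lem:diffuse}. Since $q\leq RM^2$,
\[
\sqrt{Nq}\,\|x'\|_2=O(\sqrt N\,\tau^{1/4})\leq\epsilon
\]
when $c_0$ is small enough. For $k\leq N$, the triangle inequality, Lemma~\ref{lem:enc} and (\ref{eq:total}) now give
\[
\|x\|_{kq,1}\leq\sum_{u\in U}\|\Enc(z(u))\|_{kq,1}+\sqrt{kq}\,\|x'\|_2\leq(\alpha_k(V)+\epsilon)(1+\epsilon)+\epsilon .
\]
In the same way, $\sqrt q\,\|x\|_2\leq(\rho(V)+\epsilon)(1+\epsilon)+\epsilon$.
\end{proof}

Because $\alpha_k(B)\geq1/N$ and $\rho(B)\geq1/\sqrt N$, these errors can also be made relative. An algorithm approximating $\alpha_k$ or $\rho$ within a nondecreasing factor $f(n)$ on Walsh--Hadamard masks therefore gives one with factor $2f(N^{O(1)})$ on all matrices. In particular, the almost polynomial inapproximability of $\rho$ shown by \citet{Bhat26}, which assumes that NP is not in randomized quasipolynomial time, holds for these masks as well.

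\section{Cyclic Groups \& Limits of Testing}
\label{s:limits}
The masks above use many subgroups, which $\Z_n$ may not have, and they contain almost all frequencies. We now remove both restrictions.

\subsection{Transference}
A multiset $T\subset\hat G$ is {\em $\mu$-biased} if $|\E_{\xi\in T}\xi(u)|\leq\mu$ for all $u\neq0$. A symmetric one of size $O(\mu^{-2}\log|G|)$ can be found deterministically in time polynomial in $|G|$ and $1/\mu$ \citep{Wigd08}. Averaging $\hat g$ over $T$ shows that
\begin{equation}\label{eq:bias}
\hat g=0\mbox{ on }T\qquad\Longrightarrow\qquad|\E_\xi\hat g(\xi)|=|g(0)|\leq\mu\|g\|_1 .
\end{equation}
We combine this fact with a periodization argument in the spirit of \citet{deLe65}.

Let $p$ be an odd prime, $\Omega_0\subset\Z_p^D$ a symmetric mask, and $\ell\geq1$ an integer. Set $b=(2\ell+1)p$ and take any $n\geq b^D$. Define
\[
\iota(t)=\sum_{j=1}^Dt_jb^{j-1}\in\Z_n\quad\mbox{for }t\in\Z^D,\qquad\theta(\omega)=\big(\omega b^{j-1}/n\big)_{j=1}^D\in(\R/\Z)^D\quad\mbox{for }\omega\in\Z_n .
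\]
Let $\Omega_1$ be the symmetric set of those $\omega$ for which $\theta(\omega)$ is at $\ell_\infty$ distance at least $1/(4p)$ from every point $\xi/p$ with $\xi\notin\Omega_0$.

\begin{lemma}\label{lem:transfer}
Let $T\subset\Z_n$ be $\mu$-biased with $\mu=p^{-3D}/\ell$, and suppose $T\cap\Omega_1\subset\Omega\subset\Omega_1$. Then for $k\leq p^D$,
\[
\alpha_{(2\ell+1)^Dk}(F_\Omega)\geq\alpha_k(F_{\Omega_0})-\frac{4D}{\ell}\qquad\mbox{and}\qquad\alpha_k(F_\Omega)\leq5^D\Big(\alpha_k(F_{\Omega_0})+\frac2\ell\Big).
\]
\end{lemma}
\begin{proof}
We use the Fej\'er window on $\Z^D$,
\[
w(t)=\prod_{j=1}^D\left(\frac{\sin(\pi t_j/4p)}{\pi t_j/4p}\right)^2 .
\]
Its transform $\hat w(\theta)=\sum_tw(t)e(-\theta^Tt)$ vanishes at distance $1/(4p)$ or more from zero, and $\hat w(0)=(4p)^D$. So $w$ has sum $4^D$ on each residue class modulo $p$. A fraction at most $2D/\ell$ of this sum comes from outside the box $\|t\|_\infty<b/2$, on which $\iota$ is injective.

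Let $F_{\Omega_0}y=0$ with $\|y\|_1=1$, and set $x(u)=\sum_{\iota(t)=u}y(t\bmod p)w(t)$. Then
\[
\hat x(\omega)=p^{-D}\sum_{\xi\notin\Omega_0}\hat y(\xi)\,\hat w(\theta(\omega)-\xi/p),
\]
which vanishes on $\Omega_1$, and $\|x\|_1\leq4^D$. The box contains $(2\ell+1)^Dk$ points lying above the $k$ largest entries of $y$. On their images, $x$ has $\ell_1$ norm at least $4^D(\|y\|_{k,1}-4D/\ell)$. This proves the first inequality.

Conversely, let $F_\Omega x=0$ with $\|x\|_1=1$. For $u\in\Z_n$ and $\|\vartheta\|_\infty\leq1/(2p)$, define a signal on $\Z_p^D$ by
\[
y_{u,\vartheta}(r)=\sum_{t\equiv r\bmod p}x(u+\iota(t))\,w(t)\,e(-\vartheta^Tt).
\]
Its Fourier coefficients are
\[
\hat y_{u,\vartheta}(\xi)=\E_{\omega\in\Z_n}\big[\hat x(\omega)\,e(\omega u/n)\,\hat w(\xi/p+\vartheta-\theta(\omega))\big].
\]
If $\xi\in\Omega_0$, the last factor vanishes for $\omega\notin\Omega_1$, so the bracket vanishes on $T$. The bracket is the transform of a signal of $\ell_1$ norm at most $(4p)^D$, and (\ref{eq:bias}) gives $|\hat y_{u,\vartheta}(\xi)|\leq\mu(4p)^D$. Removing these coefficients changes $y_{u,\vartheta}$ by at most $\delta=\mu(4p^2)^D$ in $\ell_1$ norm. Hence
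\[
\|y_{u,\vartheta}\|_{k,1}\leq\alpha_k(F_{\Omega_0})\sum_t|x(u+\iota(t))|\,w(t)+2\delta .
\]
Averaging over $\vartheta$ recovers $x(u+\iota(t))w(t)=\E_\vartheta[y_{u,\vartheta}(t\bmod p)e(\vartheta^Tt)]$. The $p^D$ points with $\|t\|_\infty<p/2$ have distinct residues and satisfy $w(t)\geq(4/5)^D$. So for any $S\subset\Z_n$ with $|S|\leq k$,
\[
(4/5)^D\sum_{\substack{\|t\|_\infty<p/2\\u+\iota(t)\in S}}|x(u+\iota(t))|\leq\alpha_k(F_{\Omega_0})\sum_t|x(u+\iota(t))|\,w(t)+2\delta .
\]
Add these inequalities over the at most $kp^D$ values of $u$ for which the left sum is not empty. We get $(4p/5)^D\|x_S\|_1\leq(4p)^D\alpha_k(F_{\Omega_0})+2\delta kp^D$, and $\delta k\leq4^D/\ell$ yields the second inequality.
\end{proof}

\subsection{Hardness}
We can now combine the three reductions.

\begin{theorem}\label{th:hard}
There is an absolute constant $c>0$ with the following property. Fix $\epsilon\in(0,1/2)$, and let $r(n)=n/2$ or $r(n)=n^\gamma$ for a fixed rational $\gamma\in(0,1)$. Given a power of two $n$, a symmetric mask $\Omega\subset\Z_n$ of size $m$ with $|m-r(n)|\leq2$, and an integer $k$, it is NP-hard to distinguish between
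\[
\alpha_k(F_\Omega)\geq1-\epsilon\qquad\mbox{and}\qquad\alpha_{\lceil km^c\rceil}(F_\Omega)\leq\epsilon .
\]
The same holds with $n$ prime, and for Walsh--Hadamard masks. In each case, for real or complex signals, the largest $k$ such that (\ref{eq:l1}) recovers all $k$-sparse signals is NP-hard to approximate within a factor $m^c$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cut} and then Theorem~\ref{th:sim}, both with a small constant $\epsilon'$. We obtain a mask $\Omega'$ in a group of order $n_0$, for which we must distinguish $\alpha_{sq}\geq1-2\epsilon'$ from $\alpha_{s^2q}\leq2\epsilon'$. For large $s$ we have $n_0\leq s^{C}$, where $C$ is an absolute constant.

For the discrete Fourier transform, take the group $\Z_p^{10}$. We first make the mask symmetric. Let $\Omega_0\subset\Z_p^{11}$ be the complement of $\{\pm(1,\xi):\xi\notin\Omega'\}$. Its real null vectors are the signals
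\[
x(t,u)=\mathrm{Re}\big(e(t/p)z(u)\big)\qquad\mbox{with }F_{\Omega'}z=0 .
\]
They satisfy $|x(t,u)|\leq|z(u)|$ and $\sum_t|x(t,u)|\geq p|z(u)|/2$. So for $\Omega_0$, the two cases give $\alpha_{sqp}\geq1-4\epsilon'$ and $\alpha_{s^2qp}\leq4\epsilon'$.

Now apply Lemma~\ref{lem:transfer} with $D=11$ and a large constant $\ell$, where $n$ is the least power of two, or the least prime, with $r(n)\geq p^{100}$. The biased set has size $O(\ell^2p^{66}\log n)$, which is less than $r(n)$. If $\omega\notin\Omega_1$, then $\omega/n$ is within $1/(4p)$ of $\pm1/p$, so $|\Omega_1|\geq n-n/p-2$. We can thus add pairs $\pm\omega\in\Omega_1$ to $T\cap\Omega_1$ until the mask has the required size. With $k=(2\ell+1)^{11}sqp$, the two cases become
\[
\alpha_k(F_\Omega)\geq1-4\epsilon'-44/\ell\qquad\mbox{and}\qquad\alpha_{s^2qp}(F_\Omega)\leq5^{11}(4\epsilon'+2/\ell).
\]
Choose $\epsilon'$ and $\ell$ so that both errors are below $\epsilon$. For large $s$, the ratio of the two orders is at least $\sqrt s$, while $m\leq3p^{100}\leq3s^{10C}$. This proves the claim.

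For the Walsh--Hadamard transform, take the group $G$ to be a power of $\Z_2$. Enlarge it to a power $G\times G'$ of $\Z_2$, of least order $n$ with $r(n)\geq n_0^{10}$. Let $\Omega_1=\Omega'\times\hat G'$, which contains more than half of the frequencies. Let $T$ be $n_0^{-4}$-biased, and choose $\Omega$ of the required size between $T\cap\Omega_1$ and $\Omega_1$. Signals supported on $G\times\{0\}$ show that $\alpha_k(F_\Omega)\geq\alpha_k(F_{\Omega'})$.

Conversely, let $F_\Omega x=0$ with $\|x\|_1=1$. The coefficient of the slice $x(\cdot,u')$ at $\xi_0\in\Omega'$ is the mean of $n_0\mathbf{1}_{\xi=\xi_0}\,\xi'(u')\,\hat x(\xi,\xi')$. This function vanishes on $T$, so the coefficient is at most $n_0^{-3}$ by (\ref{eq:bias}). Each slice is therefore within $n_0^{-2}$ of the nullspace of $F_{\Omega'}$ in $\ell_1$ norm. For $k\leq n_0$ this gives $\alpha_k(F_\Omega)\leq\alpha_k(F_{\Omega'})+2/n_0$, and we conclude as before.
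\end{proof}

The nullspace of the two-dimensional mask $\Omega\times\Z_n$ is a direct sum of copies of that of $\Omega$, so it has the same constants $\alpha_k$. Testing is thus also NP-hard for the masks made of full lines that are used in Cartesian imaging.

\section{Spark \& Cyclic Codes}
\label{s:spark}
The arguments above are approximate and do not preserve the spark. Since the spark is $m+1$ for all masks of prime length, an exact construction has to choose its length. We use a product of four coprime factors. One of them records the positions of the nonzero coefficients, and the other three enforce the equations of a circuit.

In this section $B$ is an integer matrix with $N\geq2$ columns. Signals take values in a field $\K$ containing a primitive $n$-th root of unity, which is used to define the Fourier transform. We assume that $B$ has a nontrivial nullspace over $\K$, and write $d=\spark(B)$ for its spark over $\K$.

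\subsection{Recording the support}
Let $p=2^a-1$, where $a$ is the least odd integer with $p\geq N$. The length $n$ will be a multiple of $p$. Let $\zeta\in\K$ be a primitive $p$-th root of unity, and let $S$ be the companion matrix of the $p$-th cyclotomic polynomial. This integer matrix is diagonalizable over $\K$, with eigenvalues $\zeta^j$ for $j$ prime to $p$.

Build an addition circuit whose inputs are the coordinates of $N$ vectors $h_1,\ldots,h_N$, and which computes all coordinates of
\begin{equation}\label{eq:forms}
\sum_{i=1}^NB_{ri}\,S^{i\eta}h_i\qquad\mbox{for all rows }r\mbox{ and all }\eta\in\Z_p .
\end{equation}
Repeated doubling keeps its size polynomial. We divide the nodes into three classes so that the nodes of each equation lie in different classes. This is possible because two negations move a value to any class. We also place a copy of every input in each class, and we pad the classes to equal size using nodes with the equation $y_c=0$.

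For $\eta\in\Z_p$, let $\mathcal{S}_\eta$ consist of all these equations, together with the equations $y_c=0$ for the outputs (\ref{eq:forms}) with this value of $\eta$. A family of signals $y_v:\Z_p\to\K$ is {\em admissible} if, for every $\eta$, the numbers $\hat y_v(\eta)=\sum_uy_v(u)\zeta^{-u\eta}$ solve $\mathcal{S}_\eta$.

\begin{lemma}\label{lem:admissible}
In a nonzero admissible family, the inputs are nonzero at $d$ or more points of $\Z_p$. Some nonzero admissible family is supported on $d$ points.
\end{lemma}
\begin{proof}
The circuit equations hold at every $\eta$, hence at every $u$. So the values of all nodes at $u$ are linear functions of the inputs at $u$. Decompose the inputs along the eigenvectors of $S$, and let $h_i^{(j)}$ be the component for the eigenvalue $\zeta^j$. By Fourier inversion, the output equations are equivalent to
\[
\sum_{i=1}^NB_{ri}\,h_i^{(j)}(u+ji)=0\qquad\mbox{for all }r,~j\mbox{ and }u.
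\]
In other words, each vector $(h_i^{(j)}(u+ji))_i$ lies in the nullspace of $B$. The points $u+ji$ are distinct for $i=1,\ldots,N$, which proves the first claim. For the second, take a null vector $z$ of cardinality $d$, set $h_i^{(1)}=z_i\delta_i$, and set all other components to zero.
\end{proof}

\subsection{The mask}
Let $M=12p$, let $K$ be $M$ times the size of a class, and let $H=216Kp$. Take the least power $Q$ of $2^a$ such that $q=Q^2-Q+1$ exceeds $12KH^2$, and set
\[
q_1=q,\qquad q_2=Q^2+1,\qquad q_3=Q^2+Q+1,\qquad n=q_1q_2q_3\,p .
\]
The $q_j$ lie in $[q,2q]$. They are odd and differ by powers of two, so they are pairwise coprime. They equal $1,2,3$ modulo $p$, and $p$ is prime to $6$. Hence
\[
\Z_n\simeq\Z_{q_1}\times\Z_{q_2}\times\Z_{q_3}\times\Z_p,\qquad\mbox{and $n$ divides }Q^{12}-1 .
\]
In $\Z_{q_j}$, choose an interval $J_j$ of $K$ frequencies and split it into intervals $I_v$ of length $M$, one for each node $v$ of class $j$. Add to each class a dummy node, whose value is always zero and whose interval has length $M$ and lies outside $J_j$. Using the dummy nodes, every equation reads $y_{v_1}+y_{v_2}+y_{v_3}=0$ with $v_j$ in class $j$. The mask $\Omega$ is the union of
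\[
J_1^c\times J_2^c\times J_3^c\times\Z_p\qquad\mbox{and}\qquad I_{v_1}\times I_{v_2}\times I_{v_3}\times\{\eta\},
\]
the latter taken over all $\eta$ and all equations of $\mathcal{S}_\eta$. It does not depend on $\K$.

Let $C_j$ be the space of signals on $\Z_{q_j}$ with spectrum in $J_j$. It is a generalized Reed--Solomon code of dimension $K$, so a word of $C_j$ can be prescribed freely on any $K$ positions and is determined by them. Here a {\em line} of direction $j\in\{1,2,3\}$ is obtained by letting the $j$-th coordinate vary while the other three are fixed.

\begin{lemma}\label{lem:lines}
Suppose $F_\Omega x=0$ and $\Card(x)\leq6pq$. Then $x$ is a sum of at most $12p$ signals supported on distinct lines, each being a nonzero word of $C_j$ on a line of direction $j$. Each of these lines contains at least $q_j-K-H$ points of the support of $x$ that lie on none of the others.
\end{lemma}
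\begin{proof}
For any set $A_j\subset\Z_{q_j}$ of size $K+1$, some linear form with support exactly $A_j$ annihilates $C_j$. Every frequency of $x$ has a coordinate in one of the $J_j$, so the tensor product of three such forms annihilates each slice $x(\cdot,u)$. In particular, no box $A_1\times A_2\times A_3\times\{u\}$ contains exactly one point of the support.

Take a uniformly random such box through a point $t$ of the support. It contains a given other point with probability at most $2K/q$ if that point lies on a line through $t$, and at most $(2K/q)^2$ otherwise. The expected number of other support points is at least one, and $6pq(2K/q)^2\leq1/2$. So some line through $t$ contains at least $q/(12K)$ support points. Call such lines heavy. They cover the support, and there are at most $3\cdot6pq\cdot12K/q=H$ of them.

Let $L$ be a heavy line, say of direction 1. Call a point of $L$ bad if its first coordinate is that of a heavy line of direction 2 or 3, and good otherwise. A good point lies on no other heavy line. Given $K+1$ good points, we can choose $A_2$ and $A_3$ so that the resulting box contains them and meets no other heavy line. The form supported on these points must then annihilate $x_L$. Therefore $x$ agrees with a word of $C_1$ on all good points of $L$.

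Subtract these words from $x$, for all heavy lines. The difference is supported on at most $H^2$ bad points, and is still annihilated by all the tensor products above. If it were nonzero, the random box argument would give a line containing $q/(12K)>H^2$ of its support points. So it is zero. Finally, a nonzero word has fewer than $K$ zeros, so it is nonzero on at least $q_j-K-H\geq q/2$ good points. There are thus at most $12p$ nonzero words.
\end{proof}

\begin{theorem}\label{th:spark}
Given an integer matrix $B$, we can construct in polynomial time an odd length $n$, a mask $\Omega\subset\Z_n$ and an integer $q_0$ such that
\[
\spark(B)=\left\lceil\spark(F_\Omega)/q_0\right\rceil
\]
over every field $\K$ that contains a primitive $n$-th root of unity and over which $B$ has a nontrivial nullspace.
\end{theorem}
\begin{proof}
Use the mask above, with $q_0=q_1+q_2+q_3$. Take a nonzero admissible family supported on $d$ points, and define
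\[
\hat x(\xi_1,\xi_2,\xi_3,\eta)=\sum_{j=1}^3~\sum_{v~\mathrm{in~class}~j}\mathbf{1}_{I_v}(\xi_j)\,\hat y_v(\eta).
\]
This function is nonzero and vanishes on $\Omega$. The signal $x$ is supported on the three coordinate axes of $d$ slices, so $\spark(F_\Omega)\leq dq_0\leq6pq$.

Conversely, let $x$ be a sparsest nonzero null vector. Group the terms in Lemma~\ref{lem:lines} by direction, as $x=x^1+x^2+x^3$. Choose a set $T_j\subset\Z_{q_j}$ of size $M$ containing the $j$-th coordinates of all those lines whose direction is not $j$.

For a node $v$ of class $j$, let $\Pi_v$ map a signal on $\Z_{q_j}$ to the unique signal supported on $T_j$ that has the same Fourier coefficients on $I_v$. It is well defined because $I_v$ is an interval, so the linear system involved is a Vandermonde system. Let $y_v=\Pi_vx^j$, where $\Pi_v$ acts on the $j$-th coordinate. This is zero for the dummy nodes. Since $\Pi_v$ fixes signals supported on $T_j$, we have
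\[
(\Pi_{v_1}\otimes\Pi_{v_2}\otimes\Pi_{v_3})\,x=y_{v_1}+y_{v_2}+y_{v_3}.
\]
If $(v_1,v_2,v_3)$ is an equation of $\mathcal{S}_\eta$, the definition of $\Omega$ shows that the transform of the left-hand side in the last coordinate vanishes at $\eta$. So the family $y_v(t,\cdot)$ is admissible for each $t\in T_1\times T_2\times T_3$.

Some $x^j$ is nonzero and the intervals $I_v$ cover $J_j$, so this family is nonzero for some $t$. By Lemma~\ref{lem:admissible}, its inputs are nonzero at $d$ or more points $u$. Each input has a copy in every class, so at each such $u$ all three slices $x^j(\cdot,u)$ are nonzero. Lemma~\ref{lem:lines} then gives
\[
\Card(x)\geq d\,(q_0-3K-3H)>(d-1)q_0,
\]
where we used $d\leq p$ and $p(K+H)<q$.
\end{proof}

To reach the binary field, we concatenate with an irreducible cyclic code of coprime length, as in \citet{Berl74}.

\begin{corollary}\label{cor:cyclic}
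Given $n$ and $\Omega\subset\Z_n$, it is NP-hard to compute the spark of the complex matrix $F_\Omega$. Given a generator matrix of a binary cyclic code, it is NP-hard to approximate its minimum distance within any constant factor.
\end{corollary}
\begin{proof}
The spark is determined by ranks of submatrices, so it does not change under field extension. Computing the spark of a rational matrix is NP-hard \citep{Till14}, and the first claim follows from Theorem~\ref{th:spark}.

The minimum distance of a binary linear code is NP-hard to approximate within any constant factor, under deterministic reductions \citep{Chen12}. Let $B$ be the parity check matrix of such a code, with distance $d$, and apply Theorem~\ref{th:spark}. Write $\Lambda=Q^{12}$ and take $\K=\F_{\Lambda^4}$, a field of polynomial size. It contains a primitive $n$-th root of unity since $n$ divides $\Lambda-1$.

Let $\Gamma$ be the multiplicative subgroup of $\K$ of order $n'=(\Lambda^4-1)/(\Lambda-1)$. As $n'\equiv4$ modulo $\Lambda-1$ and $n$ is odd, $n'$ is prime to $n$. With $\Tr$ the trace from $\K$ to $\F_2$, the binary code
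\[
\left\{\big(\Tr(x(u)g)\big)_{u\in\Z_n,\,g\in\Gamma}~:~F_\Omega x=0\right\}
\]
is invariant under $\Z_n\times\Gamma\simeq\Z_{nn'}$, hence is cyclic. A generator matrix can be computed in polynomial time. For $\lambda\neq0$, the standard Gauss sum bound gives $|\sum_{g\in\Gamma}(-1)^{\Tr(\lambda g)}|\leq\Lambda^2\leq n'/2$ \citep[Chapter~5]{Lidl97}. Each nonzero entry of $x$ thus contributes a weight between $n'/4$ and $n'$. Since $dq_0/2\leq\spark(F_\Omega)\leq dq_0$, the minimum distance of the cyclic code lies between $dq_0n'/8$ and $dq_0n'$, which proves the second claim.
\end{proof}

\section{Conclusion \& Directions for Further Research}
Up to a change of scale and a small error, Walsh--Hadamard masks realize the nullspace constants of arbitrary matrices. Unless P equals NP, no polynomial time test, whether semidefinite or not, can estimate the recovery threshold of every Fourier mask within a factor $m^c$. Translation invariance also leaves the spark and the minimum distance NP-hard.

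Our exponent $c$ is small, because a single variable is encoded by a signal with many nonzero coefficients, and we do not know its best value. Theorem~\ref{th:spark} uses lengths with four coprime factors and masks that contain most frequencies, so the complexity of the spark for lengths that are powers of two is not settled here. Finally, our masks are far from random. They leave open whether a tractable test can certify recovery well beyond $k=\sqrt m$ for a randomly chosen set of frequencies.

\end{document}
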